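# Limit of the Improvement of Decision Making by Correlated Time Sequences: A Sharp Logarithmic Gain for Nearly Equal, Reward-Rich Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

The laser chaos decision-maker solves a two-armed bandit problem by comparing a time series with a threshold that has $2N+1$ levels. Temporal correlation is known to affect its correct decision rate. However, the existing theory treats only two-level Markov signals, and it does not tell how much correlation can achieve. In this study, we determine this limit for the unit-step decision-maker when the two reward probabilities have a fixed mean $p\in(1/2,1)$ and a gap $\delta$ tending to zero. We first show that the best long-run error rate of an independent, identically distributed signal is $e^{-N\rho}$ up to a constant factor, where $\rho$ is the log odds ratio of the machines. We then prove that the best signal multiplies this exponent by
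$$(1+o(1))\,\frac{\ln(1/\delta)}{1-\ln 2}.$$
The impossibility bound holds at every time for every signal that is independent of the rewards. It is attained in the long run by a periodic four-level signal designed from $p$, $\delta$, and $N$. This signal also exceeds, by an unbounded factor, the Cover–Hellman exponent for time-invariant algorithms with the same number of states.

## 1. Introduction

Photonic systems have been explored as fast hardware for reinforcement learning. A representative example is the laser chaos decision-maker [1], which chooses between two slot machines by comparing a chaotic waveform with an adjustable threshold. Its accuracy depends on the autocorrelation of the waveform [1]. It also depends on the number of threshold levels, especially when the reward probabilities are close [2].

Okada *et al.* [3] modeled the threshold as a random walk driven by a two-level Markov signal. In the environments they examined, negative autocorrelation gave the highest correct decision rate (CDR). Yamagami *et al.* [4] found numerically that negative autocorrelation is preferable when the reward probabilities sum to more than one, which is called the reward-rich case. They found the opposite preference when the sum is less than one, and showed that the autocorrelation has no effect when the sum equals one.

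In the literature on finite-memory learning, Cover and Hellman [5] determined the least error rate of time-invariant bandit algorithms with a given number of states, using the method of [6]. Geiger *et al.* [7] analyzed a policy that closely resembles the decision-maker with a small-amplitude signal. For a small gap $\delta$, these rules have an error exponent of order $\delta$ per state. In contrast, two states suffice for a vanishing error rate if the entire rule may vary with time [8,9].

However, these results do not locate the limit of the laser chaos decision-maker. A correlated signal can act as a clock, so the bound of [5] does not apply. Meanwhile, the signal cannot change the update of the threshold, so the construction of [8] is unavailable.

In this study, we optimize over all signals for nearly equal, reward-rich machines. We prove that the optimal exponent per level has order $\delta\ln(1/\delta)$, and we find its leading constant. The lower bound uses the standard representation of exit probabilities by optimal control [10,11], to which we add a new inequality limiting the optimal control at each scale. The construction alternates long periods of exploitation with rarely passed tests, an idea found in [5,6,8]. Its new element is a test with a logarithmic boundary, which the signal alone can implement.

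The paper is organized as follows. Section 2 gives the model and the main results. Section 3 examines two-level and uncorrelated signals. Section 4 proves the limit for arbitrary signals. Section 5 constructs and evaluates a signal that attains it. Section 6 is the conclusion.

## 2. Laser Chaos Decision Maker: Model and Main Results

We use the decision-maker of [3, Section 4], which has unit increments, no forgetting, and the stopping rule at the edges. The threshold $T(t)$ takes values in $\{-N,\dots,N\}$, with $T(0)=0$. Machine A is selected if $s(t)>T(t)$, and machine B is selected otherwise. The threshold decreases by one if A wins or B fails, and increases by one otherwise. A move beyond $\pm N$ is canceled.

As in [3], the signal $s(t)$ is independent of the rewards. Here, it is otherwise an arbitrary real-valued process.

Fix $p\in(1/2,1)$, and put
$$q=1-p,\qquad c=p-q,\qquad a=p+\delta/2,\qquad b=p-\delta/2 .$$
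The reward probabilities $(P_A,P_B)$ are $(a,b)$ in environment $+$ and $(b,a)$ in environment $-$. The same signal must serve both environments. Let $\varepsilon^\pm(t)=1-CDR(t)$ be the probability of selecting the worse machine in environment $\pm$. We define
$$\varepsilon(t)=\frac{\varepsilon^+(t)+\varepsilon^-(t)}2,\qquad \mathcal E_n=\frac1n\sum_{t<n}\varepsilon(t),\qquad \mathcal E=\limsup_{n\to\infty}\mathcal E_n .$$
The results are expressed through
$$\rho=\ln\frac{a(1-b)}{b(1-a)}=\frac{\delta}{pq}+O(\delta^3),\qquad \Lambda=\ln\frac1\delta,\qquad \gamma=\frac1{1-\ln2}\approx3.26 .$$

Throughout, $\delta$ is sufficiently small. The required smallness, the positive constants $C$ and $c_1$, and the constants in $O(\cdot)$ depend only on $p$, and on $\eta$ where it appears. Constants may change from line to line. The notation $o(1)$ refers to $\delta\to0$, uniformly in $N$.

**Theorem 1.** *For every $N\ge1$, every signal, and every time $n$,*
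$$\varepsilon(n)\ge C^{-1}\exp\{-\gamma N\rho\,(\Lambda+C)\}.$$

**Theorem 2.** *Fix $0<\eta\le1/4$. For every $N\ge1/(\delta\Lambda)$, there is a periodic four-level signal such that*
$$\mathcal E_n\le C\exp\{-(1-2\eta)\gamma N\rho\Lambda\}\qquad\text{for all } n\ge\exp(N/\Lambda^2).$$
*For every $\lambda\in(-1,1)$, the same bound holds for a stationary four-level signal whose autocorrelation at every lag $k$ is within $C\delta$ of $\lambda^k$.*

Let $\mathcal E_{\rm all}$ be the infimum of $\mathcal E$ over all signals. Let $\mathcal E_{\rm iid}$ be its infimum over independent, identically distributed (i.i.d.) signals. If $N<1/(\delta\Lambda)$, then $N\rho\Lambda=O(1)$. Hence the two theorems and Proposition 3 below give, for all $N$,
$$\ln\frac1{\mathcal E_{\rm all}}=(\gamma+o(1))\,N\rho\Lambda+O(1),\qquad \ln\frac1{\mathcal E_{\rm iid}}=N\rho+O(1). \tag{1}$$

For the proofs, put $L=2N$ and regard $X_t=N-T(t)$ as a walker on $\{0,\dots,L\}$. For a fixed realization of the signal, let $\sigma_t(i)=1$ if A is selected at position $i$ and time $t$, and let $\sigma_t(i)=-1$ otherwise. The walker attempts a step $\xi_t=\pm1$. From position $i$, the probability of $\xi_t=1$ is
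$$\pi_t^\pm(i)=\frac{1+c\,\sigma_t(i)\pm\delta}{2}. \tag{2}$$
We write $\Pr^\pm_{t,i}$ for the law of the walker started at $X_t=i$. Two properties are used repeatedly.

- **Monotonicity.** The function $\sigma_t$ is nondecreasing. Take independent uniform variables $U_t$ on $[0,1]$, and set $\xi_t=1$ when $U_t\le\pi_t^\pm(X_t)$. Raising the starting point, or changing the environment from $-$ to $+$, can then only raise the path.
- **Symmetry.** Reflecting $i\mapsto L-i$ and exchanging the machines gives a system of the same form, with the environments exchanged.

## 3. Effectiveness of Two-Level and Uncorrelated Time Series

We first consider the signals of [3], which take the values $\pm x$ with $N-1<x<N$. If $s(t)=-x$, machine A is selected only at $X_t=L$. For $t\ge1$, this position has probability at most $a$. The case $s(t)=x$ is symmetric. Thus $\varepsilon(t)\ge(1-a)/2$, whatever the correlation and the value of $N$. Optimizing the amplitude distribution gives a much stronger baseline.

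**Proposition 3.** $\ \bigl(1+e^{(N+1/2)\rho}\bigr)^{-1}\le\mathcal E_{\rm iid}\le Ce^{-N\rho}$.

*Proof.* With an i.i.d. signal, the walker is a birth-and-death chain. Its upward probabilities are $\pi^\pm(i)=y_i\pm\delta/2$, where $y_i\in[q,p]$. Its stationary laws satisfy
$$\frac{\mu^\pm(i+1)}{\mu^\pm(i)}=\frac{\pi^\pm(i)}{1-\pi^\pm(i+1)}.$$
Therefore $r(i)=\mu^+(i)/\mu^-(i)$ is increasing, and
$$\frac{r(L)}{r(0)}\le\prod_{i=0}^L\frac{\pi^+(i)\,(1-\pi^-(i))}{\pi^-(i)\,(1-\pi^+(i))}\le e^{(2N+1)\rho},$$
because each factor is largest at $y_i\in\{q,p\}$.

We now follow [5,6]. The stationary errors satisfy $\varepsilon^+\ge r(0)(1-\varepsilon^-)$ and $1-\varepsilon^+\le r(L)\varepsilon^-$. If their mean $\mathcal E$ is at most $1/2$, then
$$\frac{\mathcal E^2}{(1-\mathcal E)^2}\ge\frac{\varepsilon^+\varepsilon^-}{(1-\varepsilon^+)(1-\varepsilon^-)}\ge e^{-(2N+1)\rho}.$$
This proves the lower bound.

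For the upper bound, take $s(t)=\pm1/2$ with equal probabilities. Up to constant factors, $\mu^+(N+j)/\mu^+(N)$ equals $(a/(1-a))^j$, and $\mu^+(N-j)/\mu^+(N)$ equals $(b/(1-b))^j$. Since $b$ is bounded away from $1/2$, the total mass of $\{0,\dots,N\}$ is at most $Ce^{-N\rho}$. The other environment is symmetric. ∎

More generally, Cover and Hellman [5] proved that the infimum of the long-run error over time-invariant, possibly randomized algorithms with $2N+1$ states is
$$\frac1{1+l^{2N}},\qquad l=\max\Bigl\{\frac ab,\frac{1-b}{1-a}\Bigr\}\le e^\rho .$$
For example, let $N=\lceil1/(\delta\sqrt\Lambda)\rceil$ and $\delta\to0$. The best long-run CDR of these algorithms tends to $1/2$, as does that of i.i.d. signals. Under the signal of Theorem 2, it tends to $1$.

## 4. Theoretical Limit of Decision Making Using Correlated Time Series

This section proves Theorem 1. By conditioning on the signal, we may assume that it is deterministic. Fix $n$, and let $\mathcal A=\{i:\sigma_n(i)=1\}$. If $\mathcal A$ is empty or contains every position, then $\varepsilon(n)=1/2$. We therefore assume that $0\notin\mathcal A$ and $L\in\mathcal A$.

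Let $\zeta$ be the first time at which the walker is at $0$ or $L$, or the time $n$ if that comes first. Define
$$\phi^\pm_t(i)=\Pr\nolimits^\pm_{t,i}(X_\zeta\in\mathcal A).$$
These functions are nondecreasing in $i$. Our main task is to bound $\phi^+/\phi^-$.

### 4.1. The conditioned walker

Let $D(y\|\pi)$ be the relative entropy between Bernoulli laws. For $t<n$, $0<i<L$, and $y\in[0,1]$, Jensen's inequality gives
$$-\ln\phi^\pm_t(i)\le D(y\|\pi^\pm_t(i))-y\ln\phi^\pm_{t+1}(i+1)-(1-y)\ln\phi^\pm_{t+1}(i-1), \tag{3}$$
with the convention $0\ln0=0$. Equality holds for $y=\pi^\pm_t(i)\phi^\pm_{t+1}(i+1)/\phi^\pm_t(i)$.

Fix a starting time before $n$ and an interior starting position with $\phi^+>0$. Let $V^\pm=-\ln\phi^\pm$ at this starting point. In Sections 4.1 and 4.2, sums over time begin at the starting time, and $X$ denotes the walker in environment $+$ *conditioned on* $X_\zeta\in\mathcal A$.

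Put $\pi_t=\pi_t^+(X_t)$. The upward probability of the conditioned walker is the value of $y$ that gives equality in (3). We write it as $\pi_t+u_t$ and call $u_t$ the *push*. Monotonicity of $\phi^+$ gives $u_t\ge0$. With $k_t(u)=D(\pi_t+u\|\pi_t)$, summing (3) yields
$$V^+=\mathbb E\sum_{t<\zeta}k_t(u_t). \tag{4}$$
The path that always steps upward ends in $\mathcal A$, so $V^+\le L\ln(1/q)$. Pinsker's inequality then gives
$$\mathbb E\sum_{t<\zeta}u_t^2\le CN. \tag{5}$$

Let $w_0=q/4$ and $w\in[\delta,w_0]$. We introduce a *companion* walker $X'$ with the same starting point and the same variables $U_t$. Its upward probability is
$$y_t=\max\bigl\{\pi_t+\max(u_t,w),\ \pi_t^+(X'_t)\bigr\}.$$
Let $\zeta'$ be its stopping time, defined in the same way as $\zeta$.

The difference $X'-X$ never decreases. Hence $\zeta'\le\zeta$, and $X'_{\zeta'}\in\mathcal A$ almost surely. At each step, the difference increases by two with conditional probability at least $(w-u_t)_+$. It cannot exceed $2N$, so
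$$\mathbb E\sum_{t<\zeta'}(w-u_t)_+\le N. \tag{6}$$
Summing (3) along the companion gives
$$V^\pm\le\mathbb E\sum_{t<\zeta'}D\bigl(y_t\,\|\,\pi_t^\pm(X'_t)\bigr). \tag{7}$$

### 4.2. A bound at each scale

**Lemma 4.** *Let $\psi_w(u)=\min\{u,(w-u)_+\}^2$. For $\delta\le w\le w_0$,*
$$\mathbb E\sum_{t<\zeta}\psi_w(u_t)\le2wN(1+Cw).$$

*Proof.* We have $D(y_t\|\pi^+_t(X'_t))\le k_t(\max(u_t,w))$. Indeed, either the left side is zero, or
$$\pi_t\le\pi_t^+(X'_t)\le y_t=\pi_t+\max(u_t,w).$$
Comparing (4) with (7) therefore gives
$$\mathbb E\sum_{\zeta'\le t<\zeta}k_t(u_t)\le\mathbb E\sum_{t<\zeta'}\bigl[k_t(\max(u_t,w))-k_t(u_t)\bigr]. \tag{8}$$

We have $k_t(0)=k_t'(0)=0$. On $[0,w]$, the second derivative lies between two deterministic numbers $k_-\le k_+$, both of the form $(1+O(w))/(pq)$. Thus $k_t(u)\ge\frac{k_-}2\min(u,w)^2$, and
$$k_t(\max(u,w))-k_t(u)\le k_+\Bigl[w(w-u)_+-\tfrac12(w-u)_+^2\Bigr].$$
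Substituting these bounds into (8) and using (6), we obtain
$$\frac{k_-}2\,\mathbb E\sum_{\zeta'\le t<\zeta}\min(u_t,w)^2+\frac{k_+}2\,\mathbb E\sum_{t<\zeta'}(w-u_t)_+^2\le k_+wN .$$
Every summand in either sum is at least $\psi_w(u_t)$. Dividing by $k_-/2$ proves the lemma. ∎

The constant $\gamma$ arises from the identity
$$\int_0^\infty\frac{\psi_w(u)}{2w^2}\,\mathrm dw=\int_u^{2u}\frac{(w-u)^2}{2w^2}\,\mathrm dw+\int_{2u}^\infty\frac{u^2}{2w^2}\,\mathrm dw=(1-\ln2)\,u. \tag{9}$$

**Lemma 5.** *At every starting point, $\phi^-\ge\kappa\,\phi^+$, where $\kappa=\exp\{-\gamma N\rho(\Lambda+C)\}$.*

*Proof.* The claim is trivial at the edges, at time $n$, and where $\phi^+=0$. Otherwise, use the companion with $w=\delta$, and let $n'$ be its number of steps. We bound $\mathbb E n'$ by classifying these steps according to the push.

- By (6), the expected number of steps with $u_t\le\delta/2$ is at most $2N/\delta$.
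- If $w/4\le u_t\le w/2$, then $\psi_w(u_t)\ge w^2/16$. By Lemma 4, the expected number of such steps is at most $CN/w$. The values $w=2^j\delta\le w_0$, $j\ge1$, cover all pushes in $[\delta/2,w_0/4]$.
- By (5), the expected number of steps with $u_t>w_0/4$ is at most $CN$.

Adding these bounds gives $\mathbb E n'\le CN/\delta$.

Next, $\psi_w(u)\le\min(w^2/4,u^2)$. Identity (9) therefore implies
$$\frac u\gamma\le\int_\delta^{w_0}\frac{\psi_w(u)}{2w^2}\,\mathrm dw+\frac\delta8+\frac{u^2}{2w_0}.$$
We sum this over $t<\zeta'$ and apply Lemma 4, the bound on $\mathbb En'$, and (5). The result is
$$\mathbb E\sum_{t<\zeta'}u_t\le\gamma N(\Lambda+C). \tag{10}$$

Finally, for both possible values $\pi_t\in\{a,1-b\}$,
$$D(\pi_t+u\,\|\,\pi_t-\delta)=k_t(u)+\rho u+D(\pi_t\|\pi_t-\delta).$$
It follows that
$$D\bigl(y_t\,\|\,\pi_t^-(X'_t)\bigr)\le k_t(u_t)+\rho u_t+C\delta^2 .$$
Indeed, if $y_t=\pi_t^+(X'_t)$, the left side is $O(\delta^2)$. Otherwise, it is at most $D(\pi_t+\max(u_t,\delta)\,\|\,\pi_t-\delta)$. Equations (7), (4), and (10) now give
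$$V^-\le V^++\gamma N\rho(\Lambda+C)+C\delta N.$$
Since $\delta=O(\rho)$, the last term is absorbed by enlarging $C$. ∎

### 4.3. From excursions to the correct decision rate

We return to the unconditioned walker. Let $h_t^\pm(i)=\Pr^\pm_{t,i}(X_n\in\mathcal A)$. Let $g_t^\pm(i)\ge h_t^\pm(i)$ be the probability that the walker either visits $L$ by time $n$ or satisfies $X_n\in\mathcal A$.

Stop the walker at $L$ or at time $n$, and decompose according to its last visit to $0$:
$$g_t^\pm(i)=\phi_t^\pm(i)+\sum_{r=t}^{n-1}\Pr\nolimits^\pm_{t,i}(X_r=0,\ L\text{ not yet visited})\ \pi_r^\pm(0)\,\phi^\pm_{r+1}(1).$$
By monotonicity, the first factor in each summand is at least as large in environment $-$ as in environment $+$. Moreover, $\pi_r^-(0)\ge e^{-\rho}\pi_r^+(0)$. After enlarging the constant in $\kappa$, Lemma 5 gives $g^-\ge\kappa g^+$.

For $r\ge t$, the Markov property and monotonicity give $h_r^-(L)\ge h_t^-(L)$. Hence $h_t^-(i)\ge g_t^-(i)\,h_t^-(L)$. Put
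$$R_t^-=h_t^-(L),\qquad R_t^+=1-h_t^+(0).$$
These are the probabilities of an error at time $n$ when the walker starts from the wrong edge at time $t$. The inequality just proved and its mirror image give
$$h_t^-(i)\ge\kappa\,h_t^+(i)\,R_t^-,\qquad 1-h_t^+(i)\ge\kappa\,(1-h_t^-(i))\,R_t^+. \tag{11}$$
Also, $R_n^\pm=1$. The walker stays at an edge with probability at least $1-a$, so $R_t^\pm\ge(1-a)R_{t+1}^\pm$.

**[CASE 1]** Suppose that $\min(R_t^+,R_t^-)<1/2$ for some $t$, and take the largest such $t$. Both numbers are then at least $(1-a)/2$. By symmetry, assume $R_t^+<1/2$. Monotonicity and (11) give
$$\varepsilon^-(n)\ge h_t^-(0)\ge\kappa(1-R_t^+)R_t^-\ge\kappa(1-a)/4 .$$

**[CASE 2]** Otherwise, $R_0^-\ge1/2$. Equation (11) at $(t,i)=(0,N)$ gives $\varepsilon^-(n)\ge\kappa(1-\varepsilon^+(n))/2$. Hence $\varepsilon^+(n)+\varepsilon^-(n)\ge\kappa/2$.

In both cases $\varepsilon(n)\ge\kappa(1-a)/8$, which proves Theorem 1. ∎

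## 5. Construction and Evaluation of an Optimal Time Series

This section proves Theorem 2. Section 4 suggests that an optimal signal should make a walker who crosses between the edges use pushes at all scales down to $\delta$. We achieve this by launching the walker from one edge and then opposing it with a drift that decays like $1/t$.

### 5.1. The signal

Assume $N\delta\Lambda\ge1$, and set
$$d=\Bigl\lfloor\frac L\Lambda\Bigr\rfloor,\quad x=N-d-\tfrac12,\quad K=(1-\eta)\gamma L,\quad t_0=\lceil L\Lambda^3\rceil,\quad t_1=\Bigl\lfloor\frac{L}{\delta\Lambda^4}\Bigr\rfloor .$$
The four signal levels are $\pm x$ and $\pm(N+1)$.

Under either level $\pm x$, machine B is selected throughout the *lower trap* $[0,d]$, and machine A throughout the *upper trap* $[L-d,L]$. Between the traps, $\sigma_t$ equals the sign of the signal. Under the level $N+1$, machine A is selected everywhere.

Choose signs $\chi_r=\pm1$ such that
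$$\Bigl|\,c\sum_{r=t_0}^{t-1}\chi_r+K\ln\frac t{t_0}\Bigr|\le2\qquad(t_0\le t\le t_1). \tag{12}$$
Since $K/t_0\le c$, it suffices to choose $\chi_t=-1$ when the expression inside the absolute value is positive, and $\chi_t=1$ otherwise.

Let $\rho'=\ln\frac{b(1-b)}{a(1-a)}$, which equals $(c+o(1))\rho$. Define
$$G=\frac{\rho'}{2c}\Bigl(K\ln\frac{t_1}{t_0}-2\Bigr)-N\rho=(1-\eta+o(1))\,\gamma N\rho\Lambda,\qquad M=\Bigl\lceil\frac{t_1e^G}\delta\Bigr\rceil. \tag{13}$$

An *upward trial* consists of four steps.

(1) **Rest.** Output any $M$ values from $\{x,-x\}$.

(2) **Kick.** Output $N+1$ for $\lceil3d/c\rceil$ time steps.

(3) **Chirp.** Output $\chi_tx$ for $t=t_0,\dots,t_1-1$. Here $t$ is a clock local to the trial.

(4) **Sweep.** Output $x$ for $\lceil4L/c\rceil$ time steps.

A *downward trial* is the negative of an upward trial. The signal alternates the two. Steps (2)–(4) together last at most $t_1$ time steps, so they occupy a fraction at most $\delta e^{-G}$ of the time.

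### 5.2. Behavior in the traps

Put $v=1-c^2$ and $H_t=K^2/(2vt)$. The assumption $N\delta\Lambda\ge1$ implies
$$H_{t_0}=O(L/\Lambda^3)=o(d),\qquad H_{t_1}\ge c_1L\delta\Lambda^4\ge c_1\Lambda^3,\qquad \ln M=O(L\delta\Lambda+\Lambda)=o(H_{t_1}). \tag{14}$$
For the last estimate, note that $\ln t_1\le\ln(L\delta\Lambda)+2\Lambda$.

We call a probability *negligible* if it is at most $e^{-c_1d}$. By (14), a union bound over all time intervals of a trial preserves negligibility.

In either environment, each of the following statements fails with negligible probability. Each follows from the Azuma–Hoeffding inequality and such a union bound, because the relevant drift has magnitude at least $c/2$.

- **(T1)** While B is selected throughout the lower trap, a walker starting at $i\le d/2$ does not reach $i+d/4$ during the trial. The mirror statement holds in the upper trap.
- **(T2)** Under the same condition, the walker does not stay in $(0,d]$ for $L$ consecutive steps.
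- **(T3)** A walker that begins the kick at or below $d/4$ ends it in $[2d,4d]$.
- **(T4)** From any position, the walker reaches an edge during the sweep. Here the relevant drift is that of $|X_t-d-\frac12|$.

Call the walker *low* if $X\le d/4$, and *high* if $X\ge L-d/4$. Outside negligible events, three consequences follow.

First, every trial ends with the walker low or high, by (T4) and (T1). Second, a walker that begins an upward trial high stays in the upper trap and ends it high. Third, a low walker visits $0$ during the rest, and so merges with the coupled walker started at $0$.

An upward trial *succeeds* if it ends with $X>N$. Let $\alpha^\pm$ be its success probability from $X=0$, for one fixed choice of the rest values. By (T1), any other choice changes this probability negligibly.

### 5.3. Crossing during the chirp

This subsection concerns environment $-$. Consider a walker at position $i$ at chirp time $t$, where $d<i<L-d$ and $t_0\le t\le t_1/6$. Put
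$$y=\frac{i-d}K,\qquad \ell=\frac LK=\frac{1-\ln2}{1-\eta},\qquad \beta=\frac{\ell-1+\ln2}2>0 .$$
Since $y<\ell<\ln3-\frac23$, there is a unique $m\in[1,3]$ with $\ln m-1+1/m=y$. Define
$$J=\int_1^\infty\frac{\mathrm du}{\max(u,m)^2}=\frac2m-\frac1{m^2}\le1 .$$
All estimates below are uniform in $t$ and $i$.

**Lemma 6.** $\ \Pr^-_{t,i}(\text{success})\ge\exp\{-(J+o(1))H_t\}$.

*Proof.* Let $Y$ be a walk on $\mathbb Z$ with $Y_t=i$ and independent $\pm1$ steps of mean $c\chi_r-\delta$. Couple it to $X$ through the variables $U_r$. As long as $Y>d$ and $X$ has not visited $L$, we have $X\ge Y$.

Thus, if $Y$ stays above $d$ through time $t_1$, then either $X$ visits $L$ or $X_{t_1}>d$. From either state, success has probability at least $c_1$, by (T1), (T4), and the gambler's ruin formula. It therefore suffices to bound the probability that $Y$ stays above $d$.

At the cost of a constant factor, require the first ten steps to be upward. For the later steps, introduce a tilted law under which the steps are independent with mean
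$$c\chi_r+\omega_r+\delta,\qquad \omega_r=\frac K{\max(r,mt)} .$$
By the choice of $m$ and the concavity of the logarithm,
$$\int_1^z\frac{\mathrm du}{\max(u,m)}\ge\ln z-y\qquad(z\ge1).$$
Together with (12), this gives
$$Y_r\ge d+5+\delta(r-t-10)+Z_r\qquad(t+10\le r\le t_1),$$
where $Z$ is the centered sum of the tilted steps.

By Hoeffding's lemma, $\exp\{-2\delta[Z_r+\delta(r-t-10)]\}$ is a supermartingale. Its maximal inequality shows that the bracket stays above $-1$ with tilted probability at least $1-e^{-2\delta}\ge\delta$. On this event, $Y$ stays above $d$.

The tilt changes the mean of step $r$ by $\mu_r=\omega_r+2\delta=o(1)$. Since $\delta t_1=o(K)$,
$$\sum_r\mu_r^2\le(J+o(1))K^2/t .$$
The log density of the tilted law with respect to the original law is a sum of independent terms. Under the tilted law, these terms have ranges $O(\mu_r)$ and means $(1+o(1))\mu_r^2/(2v)$. The sum therefore has mean at most $(J+o(1))H_t$. By Hoeffding's inequality and (14), it exceeds its mean by $H_t/\sqrt\Lambda$ with probability at most $e^{-c_1\Lambda^2}\le\delta/2$.

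Undoing the tilt gives the lower bound $c_1\delta\exp\{-(J+o(1))H_t\}$. Finally, $\Lambda=o(H_t)$ by (14). ∎

Lemma 6, (T1), (T3), and monotonicity imply
$$\alpha^+\ge\alpha^-\ge\exp\{-O(L/\Lambda^3)\}. \tag{15}$$
In particular, negligible probabilities are $o(\alpha^-)$.

The next lemma shows that an early arrival in the upper trap is much less likely than success. For $t<\tau\le t_1$, let $F_{t,\tau}$ be the event that $d/2<X_r<L-d$ for $t\le r<\tau$ and $X_\tau=L-d$.

**Lemma 7.** *Let $z=\tau/t$. Suppose that either $6\le z\le8$, or $z\le8$ and $i\le4d$. Then*
$$\Pr\nolimits^-_{t,i}(F_{t,\tau})\le\exp\{-(J+\beta-o(1))H_t\}.$$

*Proof.* Let $S_r=\sum_{t\le j<r}(\xi_j-c\chi_j)$. On $F_{t,\tau}$, equation (12) gives
$$\frac{S_r}K\ge\ln\frac rt-y-o(1)\quad(t\le r\le\tau),\qquad \frac{S_\tau}K=\ln z-y+\ell+o(1). \tag{16}$$

Take a nonincreasing, 1-Lipschitz function $f:[1,z]\to[0,4]$, and put $\theta_r=Kf(r/t)/(vt)=o(1)$. Below the upper trap, the conditional mean of $\xi_r$ is at most $c\chi_r$. Hence the conditional expectation of $e^{\theta_r(\xi_r-c\chi_r)}$ is at most $\exp\{(1+o(1))v\theta_r^2/2\}$.

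Summation by parts gives
$$\sum_{r=t}^{\tau-1}\theta_r(\xi_r-c\chi_r)=\theta_{\tau-1}S_\tau+\sum_{r=t+1}^{\tau-1}(\theta_{r-1}-\theta_r)S_r .$$
All coefficients on the right are nonnegative, so we may insert (16). The exponential Markov inequality, for the process stopped at the upper trap, then yields $\Pr^-_{t,i}(F_{t,\tau})\le\exp\{-(I(f)-o(1))H_t\}$, where
$$I(f)=2\ell f(z)-2yf(1)+\int_1^z\Bigl(\frac{2f(u)}u-f(u)^2\Bigr)\mathrm du .$$

**[CASE 1]** Suppose that $6\le z\le8$. Then $m\le z/2$. Take $f=1/m$ on $[1,m]$, $f(u)=1/u$ on $[m,z/2]$, and $f=2/z$ on $[z/2,z]$. Direct integration gives
$$I(f)=J+\frac4z(\ell-1+\ln2)\ge J+\beta .$$

**[CASE 2]** Suppose that $z\le8$ and $i\le4d$. Then $y=o(1)$. Since $J\le1$, it suffices to obtain $I(f)\ge1+\beta$ with $y=0$.

- For $2\le z\le8$, use the function of CASE 1 with $m=1$.
- For $17/16\le z\le2$, use the constant $f=(z-1)^{-1/2}$. The function $\sqrt{z-1}-\ln z$ is nondecreasing and equals $1-\ln2$ at $z=2$. Therefore $I(f)=2f(\ell+\ln z)-1\ge1+4\beta$.
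- For $z\le17/16$, use $f=4$. Then $I(f)\ge8\ell-1\ge1+\beta$. ∎

### 5.4. Evaluation of the correct decision rate

**Lemma 8.** $\ \alpha^-\le2e^{-G}\alpha^+$.

*Proof.* Start an upward trial at $0$ in environment $-$. Let $\mathcal G$ be the event that $d/2<X_r<L-d$ for all $t_0\le r\le t_1$. By (T1) and (T3), outside a negligible event, success implies either $\mathcal G$ or $F_{t_0,\tau}$ for some $\tau\le t_1$.

We first bound the probability of $F_{t_0,\tau}$. If $\tau\le8t_0$, apply the Markov property at $t=t_0$, where $X_t\in[2d,4d]$. If $\tau>8t_0$, apply it at the first time $t\ge\tau/7$ with $X_t>d$. By (T2), on $F_{t_0,\tau}$ and outside a negligible event,
$$t\le\tau/7+L+1\le\tau/6 .$$
In both cases, Lemmas 6 and 7 apply at the same point $(t,X_t)$. They show that the conditional probability of $F_{t,\tau}$ is at most $e^{-\beta H_{t_1}/2}$ times the conditional probability of success. Taking expectations, summing over $\tau$, and using (14) and (15), we obtain
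$$\sum_\tau\Pr\nolimits^-(F_{t_0,\tau})\le t_1e^{-\beta H_{t_1}/2}\alpha^-+o(\alpha^-)=o(\alpha^-).$$
Hence $\Pr^-(\mathcal G\cap\text{success})\ge\alpha^-/2$.

By (2), a step $\xi$ taken under selection $\sigma$ has log likelihood ratio exactly $(\rho\xi-\rho'\sigma)/2$ in favor of environment $+$. On $\mathcal G$, the steps of the chirp satisfy $\sum\xi_r\ge-L$ and $\sigma_r(X_r)\le\chi_r$. By (12) and (13), their total log likelihood ratio is at least $G$.

Changing the environment to $+$ during the chirp therefore makes the success probability at least $e^G\alpha^-/2$. By monotonicity, changing it during the remainder of the trial cannot lower this probability. ∎

*Proof of Theorem 2.* By symmetry, it suffices to consider environment $+$. Discard the time up to the end of the first complete trial. Let $z_j$ be the probability that the walker is not high at the start of the $j$-th subsequent upward trial.

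Up to negligible errors, an upward trial keeps a high walker high, and makes a low walker high with probability $\alpha^+$. By symmetry, a downward trial makes a high walker low with probability $\alpha^-$, again up to a negligible error. Thus (15) gives
$$z_{j+1}\le(1-\alpha^+)z_j+2\alpha^- .$$
By Lemma 8,
$$z_j\le(1-\alpha^+)^{j-1}+4e^{-G}.$$
At the start of the following downward trial, the corresponding probability is at most $z_j$ plus a negligible amount.

A high walker selects A throughout the next rest, except with negligible probability. The steps outside the rests occupy a fraction at most $\delta e^{-G}$ of the time. Summing over trials gives
$$\mathcal E_n\le Ce^{-G}+\frac{CM}{\alpha^+n}.$$
By (14) and (15), $Me^G/\alpha^+\le\exp(N/\Lambda^2)$. Together with (13), this proves the error bound.

The bound holds for every choice of the rest values and every initial phase. A fixed choice gives a periodic signal.

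For the stationary version, take a stationary symmetric Markov chain on $\{\pm x\}$ with autocorrelation coefficient $\lambda$, as in [3]. Overwrite it during steps (2)–(4) of each trial, with an independent, uniformly random initial phase. The resulting signal is stationary and bounded by $2x$. At any given time, it differs from the Markov chain with probability at most $\delta$. Its autocorrelation at lag $k$ is therefore $\lambda^k+O(\delta)$, uniformly in $k$. ∎

## 6. Conclusion

In this study, we determined how far temporal correlation can improve the unit-step laser chaos decision-maker for nearly equal, reward-rich machines. Relative to the best i.i.d. signal, the optimal error exponent is larger by the factor $(1+o(1))\ln(1/\delta)/(1-\ln2)$.

Equation (1) also gives the required threshold resolution. As the gap $\delta$ and a target long-run error $\varepsilon$ both tend to zero, the least sufficient $N$ is asymptotic to
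$$\frac{pq\,\ln(1/\varepsilon)}{\delta}\quad\text{for i.i.d. signals},\qquad \frac{(1-\ln2)\,pq\,\ln(1/\varepsilon)}{\delta\,\ln(1/\delta)}\quad\text{for arbitrary signals}.$$
The gain comes from rare, long patterns in the signal. By Theorem 2, it is compatible with negative, nearly zero, and positive autocorrelation alike.

The reward-rich assumption is essential. At $p=1/2$, equation (2) shows that the threshold is independent of the signal, so correlation has no effect, in agreement with [4]. If $a<1/2$, no signal makes the error small. To see this, fix a realization of the signal. At each time, either B is selected at $0$ or A is selected everywhere, so $\Pr^+(X_t=0)\le2\varepsilon(t)$. In environment $+$, the expected increment of $X_t$ is thus at most $2a-1+6\varepsilon(t)$. Since $X_t$ is bounded, $\mathcal E\ge(1-2a)/6$.

Our results concern long-run accuracy for a small gap. The constructed signal depends on $p$, $\delta$, and $N$, and its guarantee applies only after a long transient. The exact exponent at a fixed gap and the best tradeoff between accuracy and learning time remain open.

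## References

[1] M. Naruse, Y. Terashima, A. Uchida, and S.-J. Kim, "Ultrafast photonic reinforcement learning based on laser chaos," *Scientific Reports*, vol. 7, 8772, 2017.

[2] M. Naruse *et al.*, "Scalable photonic reinforcement learning by time-division multiplexing of laser chaos," arXiv:1803.09425, 2018.

[3] N. Okada, T. Yamagami, N. Chauvet, Y. Ito, M. Hasegawa, and M. Naruse, "Theory of acceleration of decision making by correlated time sequences," arXiv:2203.16004, 2022.

[4] T. Yamagami, M. Hasegawa, T. Mihana, R. Horisaki, and A. Uchida, "Autocorrelation effects in a stochastic-process model for solving two-armed bandit problems," arXiv:2603.05559, 2026.

[5] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Transactions on Information Theory*, vol. 16, pp. 185–195, 1970.

[6] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Annals of Mathematical Statistics*, vol. 41, pp. 765–782, 1970.

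[7] M. Geiger, C. Eloy, and M. Wyart, "How memory architecture affects learning in a simple POMDP: the two-hypothesis testing problem," arXiv:2106.08849, 2021.

[8] T. M. Cover, "A note on the two-armed bandit problem with finite memory," *Information and Control*, vol. 12, pp. 371–377, 1968.

[9] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[10] W. H. Fleming, "Exit probabilities and optimal stochastic control," *Applied Mathematics and Optimization*, vol. 4, pp. 329–346, 1978.

[11] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.
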